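\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Subexponential and Exponential Bounds on Overlap-free Search Trees for Sampled Chance-constrained Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the size of search trees, after removal of their overlap, for chance-constrained programs with $m$ random right-hand sides and $n$ sampled scenarios, of which $k=\epsilon n$ may be violated.

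Suppose first that the right-hand sides are partial sums of i.i.d.\ demands, as in lot-sizing. For every demand distribution, the if-then constraints of Lv, Chen, Dai and Tong admit in expectation at most $\exp(O(K+k^{2/3}K^{1/3}))$ binary vectors, where $K=L\ln(2L/\epsilon)$ and $L=1+\lceil\log_2m\rceil$. Every variable-branching tree with exact overlap pruning obeys the same bound, and the sampled problem reduces exactly to that many deterministic problems. For Gaussian demands with $m\ge k^2$ and $k/K$ large, the exponent is optimal up to a constant among methods that branch and cut on the row activities and scenario indicators. This optimality is in the worst case over deterministic data and risk levels at most $\epsilon$, chosen after sampling.

Suppose next that the right-hand sides are independent, have densities bounded above and below on $[0,1]$, and contribute comparably to the cost, with $\epsilon\le1/5$ and $m\le k/10$. Then, with high probability, $e^{\Lambda}/4$ leaves are necessary, where $\Lambda=\Theta(\epsilon m/\ln(n/m))$. This holds even with complete overlap removal, arbitrary disjunctions and cuts on the indicators, and all inequalities valid for joint mixing sets with at most $\Lambda$ rows.
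\end{abstract}

\section{Introduction}

A chance-constrained program (CCP) with random right-hand side has the form
\begin{equation}\label{ccp}\tag{CCP}
\min\{c^\top x : \P\{Tx\ge\xi\}\ge1-\epsilon,\ x\in\X\},
\end{equation}
with a polyhedron $\X$, a matrix $T$ with $m$ rows, and a random vector $\xi\in\R^m$. In computations, the law of $\xi$ is usually replaced by the empirical law of $n$ independent scenarios $\xi^1,\dots,\xi^n$. With $k=\epsilon n$, and after translating the scenarios so that they are nonnegative, this gives
\begin{equation}\label{milp}\tag{MILP}
\min\Big\{c^\top x : x\in\X,\ v=Tx,\ v\ge\xi^i(1-z_i)\ \forall i,\ \sum_{i=1}^nz_i\le k,\ z\in\{0,1\}^n\Big\}.
\end{equation}

Problem \eqref{milp} is NP-hard \cite{LAN}. One group of exact methods enumerates $(1-\epsilon)$-efficient points \cite{Prekopa,DPR,BR}. Another strengthens the linear programming (LP) relaxation by mixing inequalities and their extensions \cite{LAN,Kucukyavuz,AF,ZHZ}. Building on the dominance inequalities of Ruszczy\'nski \cite{Rusz}, Lv et al.\ \cite{Lv} observed that different branches of the search tree explore the same solutions. They showed that the if-then constraints
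\begin{equation}\label{ifthen}
z_i=1\ \Rightarrow\ v\ngeq\xi^i,\qquad i=1,\dots,n,
\end{equation}
eliminate this overlap, and they derived branching, pruning and fixing rules from them.

How large the tree is once its overlap is gone is examined in \cite{Lv} by experiment. The results point to the number of rows and to the dependence among them. On power planning instances, whose rows are independent, the node reduction factor falls from $89.9$ at $m=10$ to $1.3$ at $m=150$. On lot-sizing instances, whose rows are cumulative demands, $35.5\%$ of the scenario pairs are comparable before preprocessing, against $0.1\%$ for power planning. The general bound $\min\{(k+1)^m,\sum_{j\le k}\binom nj\}$ on the number of candidate right-hand sides does not distinguish the two cases. For $m\ge k$ it is at least exponential in $k$.

Tree sizes are better understood for other problems. Dey et al.\ \cite{DDM1} proved polynomial bounds for random packing problems with a fixed number of constraints. Lower bounds for general disjunctions are known for specially constructed families and their perturbations \cite{DT,DDM2,DS,GP}. This paper proves bounds of both kinds for sampled CCPs whose number of rows grows.

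\subsection{Contributions and outline}

We analyze two models, corresponding to the two families of instances above. Put
\[
L=1+\lceil\log_2m\rceil,\qquad K(\epsilon)=L\ln(2L/\epsilon),\qquad K=K(k/n).
\]
\begin{itemize}
\item Suppose the rows of $\xi$ are partial sums of i.i.d.\ demands. Then the expected number of vectors $z$ allowed by \eqref{milp} and \eqref{ifthen} is at most $\exp(C(K+k^{2/3}K^{1/3}))$ (Theorem~\ref{thm:main}). The constant $C$ is absolute, and no moment or continuity assumption is made. If $m$ is polynomial in $n$, the polynomial-time pruning rule of \cite{Lv} therefore leaves $\exp(\tilde O(n^{2/3}))$ nodes in expectation under \emph{every} variable selection rule (Corollary~\ref{cor:main}).
\item For Gaussian demands with $m\ge k^2$ and $k\ge CK$, the exponent $k^{2/3}K^{1/3}$ is optimal up to a constant. This holds in the worst case over the deterministic data and risk levels at most $\epsilon$, even if arbitrary branching and cutting in the variables $(v,z)$ are allowed (Theorem~\ref{thm:tight}).
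\item Suppose the rows are independent and satisfy the boundedness conditions (I1) and (I2) of Section~\ref{sec:indep}, with $\epsilon\le1/5$ and $m\le k/10$. Then $\exp(\Omega(\epsilon m/\ln(n/m)))$ leaves are needed with high probability, even with complete overlap removal, general disjunctions on $z$, and multi-row mixing cuts (Theorem~\ref{thm:indep}).
\end{itemize}
For fixed $\epsilon\le1/5$ and $m=\lfloor k/10\rfloor$, the independent model thus requires $2^{\Omega(n)}$ nodes, whereas $\exp(\tilde O(n^{2/3}))$ suffice in the cumulative model.

The quantity in the first result is the expected number of traces of a class of sets on a sample, as in Vapnik and Chervonenkis \cite{VC}. We estimate it by bracketing \cite{vdVW}. The closest probabilistic work known to us is that of Kuelbs and Zinn \cite{KZ}. They bracket the events that a smoothed process stays below a boundary, for boundaries in a sup-norm compact set. Here the boundary is unrestricted and the process is not smoothed.

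Section~\ref{sec:patterns} relates search trees to counting and covering problems. Sections~\ref{sec:cum} and~\ref{sec:tight} treat cumulative rows, Section~\ref{sec:indep} treats independent rows, and Section~\ref{sec:concl} concludes.

\subsection{Notations and assumptions}

We write $[n]=\{1,\dots,n\}$ and index scenarios by $i$ and rows by $t$. The number $k=\epsilon n$ is an integer in $[n]$. For $N\subseteq[n]$, $\xi^N$ is the componentwise maximum of the $\xi^i$, $i\in N$, with $\xi^\varnothing=\boldsymbol 0$. The optimal value of \eqref{milp} is $\OPT$. The \emph{deterministic problem} with right-hand side $v$ is
\[
\phi(v)=\inf\{c^\top x: x\in\X,\ Tx\ge v\},
\]
and $\phi$ is convex and nondecreasing. The symbols $C$ and $\gamma$ denote large and small positive absolute constants, which may change from line to line. For a sum $N$ of independent indicators with mean $\mu$, we use the Chernoff bounds
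\[
\P\{N\le(1-\delta)\mu\}\le e^{-\delta^2\mu/2},\qquad \P\{N\ge2\mu\}\le e^{-\mu/3},\qquad \P\{N\ge y\}\le2^{-y}\quad(y\ge6\mu).
\]

\section{Patterns and overlap-free search trees}\label{sec:patterns}

The \emph{pattern} of $v\in\R^m$ is the vector $z(v)\in\{0,1\}^n$ with $z_i(v)=1$ if and only if $v\ngeq\xi^i$. Let $\CP_k$ be the set of patterns with at most $k$ ones. Translating all scenarios by one vector does not change $\CP_k$. Together with \eqref{ifthen}, the constraints of \eqref{milp} on $(v,z)$ describe the set
\[
\mathcal C=\{(v,z(v)): v\in\R^m_+,\ z(v)\in\CP_k\}.
\]
We obtain upper bounds by counting $\CP_k$, and lower bounds by studying convex covers of $\mathcal C$.

\subsection{Upper bounds from patterns}

At a node, let $N_0$ and $N_1$ index the variables $z_i$ fixed to zero and to one. We consider two pruning rules.
\begin{itemize}
\item[(E)] Discard the node if no pattern in $\CP_k$ agrees with its fixings.
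\item[(P)] Discard the node if $\xi^j\le\xi^{N_0}$ for some $j\in N_1$.
\end{itemize}
Rule (E) is the exact rule of \cite{Lv}. Rule (P) takes polynomial time and is implied by the approximate rule of \cite{Lv}.

\begin{Proposition}\label{prop:tree}
A tree that branches on single variables $z_i$ has at most $2n|\CP_k|+1$ nodes under {\rm(E)}, and at most $2n|\CP_n|+1$ nodes under {\rm(P)}. Moreover, for $k<n$ and any set $\X$, problem \eqref{milp} reduces to $|\CP_k|$ deterministic problems, which can be listed with $|\CP_k|\,\mathrm{poly}(m,n)$ operations.
\end{Proposition}
\begin{proof}
A node that passes (E) agrees with a pattern in $\CP_k$. A node that passes (P) agrees with $z(\xi^{N_0})\in\CP_n$. Distinct nodes of the same depth have conflicting fixings, and branching occurs at no more than $n$ depths. This gives both node bounds.

Call the zero set of a pattern \emph{closed}. If $N$ is closed and nonempty, then $N=\{i:\xi^i\le\xi^N\}$, and each set $N^t=\{i\in N:\xi^i_t<\xi^N_t\}$ is closed. Every closed proper subset of $N$ lies in some $N^t$. Hence a search from $[n]$ along the moves $N\to N^t$ visits all closed sets of size at least $n-k$, without expanding smaller ones. Finally, $\OPT$ is the least value of $\phi(\xi^N)$ over these sets.
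\end{proof}

\subsection{Certificates}\label{sec:cert}

A \emph{certificate} is a finite family of convex sets $Q\subseteq\R^m\times\R^n$ covering $\mathcal C$. Its \emph{bound} is
\[
\min_Q\ \inf\{c^\top x: x\in\X,\ (Tx,z)\in Q\text{ for some }z\}.
\]
Consider a tree whose disjunctions, cuts and reductions involve only $(v,z)$ and together preserve $\mathcal C$. Its leaves form a certificate. If the tree proves optimality, the bound of this certificate is $\OPT$. A fixing derived from the objective value is counted as a branching with one additional leaf.

Let $\mathcal M_r$ be the intersection, over all $\mathcal R\subseteq[m]$ with $|\mathcal R|\le r$, of the sets
\begin{equation}\label{hull}
\operatorname{conv}\Big\{(v,z)\in\R^m_+\times\{0,1\}^n:\ v_t\ge\xi^i_t(1-z_i)\ \ \forall t\in\mathcal R,\ i\in[n],\quad\sum_iz_i\le k\Big\}.
\end{equation}
An \emph{$r$-row certificate} is one whose members have the form $\mathcal M_r\cap(\R^m\times\mathcal Z)$ with $\mathcal Z$ convex. Lower bounds for these certificates apply to trees that use all of the following:
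\begin{itemize}
\item arbitrary disjunctions on $z$;
\item arbitrary cuts, fixings and prunings in $z$ that are valid for the patterns of the node, including dominance-based branching and both rules of \cite{Lv};
\item arbitrary inequalities valid for the sets \eqref{hull}, including the single-row families of \cite{LAN,Kucukyavuz,AF,ZHZ} when $r\ge1$.
\end{itemize}
Local versions of the last inequalities under variable fixings are also covered, because fixings define faces of \eqref{hull}.

\section{Subexponential trees for cumulative right-hand sides}\label{sec:cum}

In this section $\xi_t=S_t=\zeta_1+\dots+\zeta_t$, where $\zeta_1,\zeta_2,\dots$ are i.i.d.\ real random variables with an arbitrary law. A deterministic trend may be added, since it does not affect the patterns.

\begin{Theorem}\label{thm:main}
For all $m\ge1$ and $1\le k\le n$,
\[
\E|\CP_k|\le\exp\big(C(K+k^{2/3}K^{1/3})\big).
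\]
\end{Theorem}

\begin{Corollary}\label{cor:main}
For cumulative right-hand sides, arbitrary deterministic data, and any variable and node selection rules, the expected size of a tree branching on the $z_i$ is at most
\[
\exp\big(C(K+k^{2/3}K^{1/3})\big)\ \text{ under {\rm(E)}},\qquad
\exp\big(C(K(1)+n^{2/3}K(1)^{1/3})\big)\ \text{ under {\rm(P)}}.
\]
The first expression also bounds the expected number of deterministic problems in Proposition~\ref{prop:tree}.
\end{Corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:tree}. The factor $n$ is absorbed because $\ln n\le K+\ln k$.
\end{proof}

To prove the theorem, we show that a block of consecutive rows behaves almost like a single row, whatever the thresholds on these rows are. Section~\ref{sec:three} provides the required inequalities, Section~\ref{sec:blocks} makes the approximation, and Section~\ref{sec:count} counts the patterns.

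\subsection{Three inequalities for sums}\label{sec:three}

The first two lemmas replace the fluctuations within all blocks by one common random shift. The first uses the shifting method of extremal set theory \cite{Frankl}.

\begin{Lemma}\label{lem:nested}
For finite index sets $J_1,\dots,J_q$ and reals $y_1,\dots,y_q$,
\[
\P\Big\{\sum_{t\in J_l}\zeta_t\le y_l\ \ \forall l\Big\}\le\P\{S_{|J_l|}\le y_l\ \ \forall l\}.
\]
\end{Lemma}
\begin{proof}
Fix $s<t$, and replace $t$ by $s$ in every $J_l$ that contains $t$ but not $s$. Condition on all variables except $\zeta_s$ and $\zeta_t$. Unless a constraint involving neither of them fails, the event changes from
\[
\{\zeta_s\le\alpha,\ \zeta_t\le\alpha',\ \zeta_s+\zeta_t\le\alpha''\}\quad\text{to}\quad\{\zeta_s\le\min(\alpha,\alpha'),\ \zeta_s+\zeta_t\le\alpha''\},
\]
with possibly infinite thresholds. The new event contains either the old event or its image under the exchange of $\zeta_s$ and $\zeta_t$. Thus the probability does not decrease. Each effective replacement reduces the sum of all indices, so we eventually reach a family in which every set is an initial segment.
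\end{proof}

Let $Z\ge0$ have quantile function $F_Z^{-1}$. Put $\sigma=F_Z^{-1}(3/4)$, and let $Z^*$ be the value of $F_Z^{-1}$ at a uniform point of $(3/4,1)$. Then $Z^*\ge\sigma$ and $\P\{Z^*\in D\}\le4\P\{Z\in D\}$, with equality if $D\subseteq(\sigma,\infty)$. Define
\begin{equation}\label{reservoir}
R=\sigma+Z_1^*+\dots+Z_\nu^*,\qquad\P\{\nu\ge l\}=2^{-l}\quad(l=0,1,\dots),
\end{equation}
where $\nu$ and the copies $Z_l^*$ of $Z^*$ are independent of each other and of everything else.

\begin{Lemma}\label{lem:min}
Let $(Y_j,Z_j)$, $j\in[b]$, be i.i.d.\ copies of a pair $(Y,Z)$ with $Z\ge\max(0,-Y)$ and $\P\{Y\le0\}\ge1/2$. Put $W_j=Y_1+\dots+Y_j$ and $W_0=0$. For all reals $y_1,\dots,y_b$,
\[
\P\{W_{j-1}-Z_j\le y_j\ \ \forall j\}\le\P\{W_{j-1}-R\le y_j\ \ \forall j\}.
\]
\end{Lemma}
\begin{proof}
Replace $Z_l$ by $R$ for $l=b,b-1,\dots,1$ in turn. In step $l$, condition on all pairs except $(Y_l,Z_l)$. The constraints with $j<l$ are then decided, and those with $j>l$ amount to a lower bound on $R-Y_l$. It therefore suffices to prove
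\[
\P\{Z\ge\alpha,\ R-Y\ge\alpha'\}\le\P\{R\ge\alpha,\ R-Y\ge\alpha'\}
\]
for all $\alpha\in\R$ and $\alpha'\ge-\infty$. For $\alpha\le\sigma$ this follows from $R\ge\sigma$. Let $\alpha>\sigma$ and $\bar\alpha=\max(\alpha,\alpha')$. The law of $R+Z^*$ is that of $R$ given $\nu\ge1$. Hence the left side is at most
\begin{align*}
\P\{Z\ge\alpha,\ R+Z\ge\alpha'\}&\le\tfrac14\P\{R+Z^*\ge\bar\alpha\}\\
&\le\tfrac12\P\{R\ge\bar\alpha\}\le\P\{R\ge\bar\alpha,\ Y\le0\},
\end{align*}
which is at most the right side.
\end{proof}

The third lemma says that a common shift by one summand has little effect. It is a form of the standard influence bound for monotone events. Its use for an intersection of many events follows an idea of Kane \cite{Kane}.

\begin{Lemma}\label{lem:smooth}
Let $Y,Y_1,\dots,Y_h$ be i.i.d.\ with median zero, and let $M'$ be independent of them. Let $\theta\ge1$, $h\ge16\theta^2$, and
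\[
H(y)=\P\{y+Y_1+\dots+Y_h+M'>0\}+e^{-\theta^2/2}.
\]
Then $\E|H(y+Y)-H(y)|\le4\theta h^{-1/2}H(y)$ for every $y$.
\end{Lemma}
\begin{proof}
Denote the left side by $\Delta$. Since $H$ is monotone, $H(y)$ is a median of $H(y+Y)$. Thus $\Delta\le\E|H(y+Y)-H(y+Y')|$ for an independent copy $Y'$.

Take $h+1$ independent copies of the pair $(Y,Y')$ and independent uniform signs $e_1,\dots,e_{h+1}$. Let $\hat Y_j$ be the larger member of pair $j$ if $e_j=1$, and the smaller one otherwise. The $\hat Y_j$ are i.i.d.\ copies of $Y$. For the event $F=\{y+\sum_j\hat Y_j+M'>0\}$, we have $\E[e_j1_F]=\frac12\E|H(y+Y)-H(y+Y')|\ge\Delta/2$. Hoeffding's inequality for $g=\sum_je_j/\sqrt{h+1}$ now gives
\[
\tfrac12\sqrt{h+1}\,\Delta\le\E[g1_F]\le\theta\,\P(F)+\int_\theta^\infty e^{-s^2/2}\,ds\le\theta\,\E H(y+Y)\le\theta(H(y)+\Delta).
\]
The claim follows because $\theta\le\sqrt h/4$.
\end{proof}

\subsection{Replacing rows by blocks}\label{sec:blocks}

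Adding rows can only add patterns, so we assume $m=2^{L-1}$. Let $A(v)$ be the set of paths $S$ with $S\le v$, and call $1-\P(A(v))$ the \emph{risk} of $v$. Fix a median $\mu_s$ of each $S_s$, with $\mu_0=0$.

Let $b$ be a power of two. Each row $t\le b$ forms a block by itself, with length $w=0$. For each \emph{scale} $\tau\in\{b,2b,4b,\dots\}$ with $\tau<m$, put $w=\tau/b$ and form the $b$ blocks
\[
\{t,t+1,\dots,t+w\},\qquad t=\tau,\ \tau+w,\ \dots,\ 2\tau-w.
\]
There are at most $bL$ blocks, and they cover $[m]$. For a block with first row $t$ and length $w$, put
\[
a_s=\mu_w-\mu_{w-s}\quad(0\le s\le w),\qquad\lambda=\min_s(v_{t+s}-a_s).
\]
Its \emph{inner constraint} is $\max_s(S_{t+s}-a_s)\le\lambda$, and its \emph{outer constraint} is $\min_s(S_{t+s}-a_s)\le\lambda$. Let $I(v)$ and $O(v)$ be the sets of paths satisfying all inner and all outer constraints, respectively. Then $I(v)\subseteq A(v)\subseteq O(v)$. Both sets depend on $v$ only through one number per block.

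\begin{Proposition}\label{prop:blocks}
Let $0<\rho\le1$, $\theta^2=2\ln(2L/\rho)$ and $\sqrt b\ge648\,\theta$. If $v$ has risk at most $\rho$, then
\[
\P(O(v)\setminus I(v))\le648\,\rho\,\theta/\sqrt b.
\]
\end{Proposition}
\begin{proof}
We first treat a single scale $\tau$. Let $I_\tau$ and $O_\tau$ be the events that its inner and its outer constraints hold. Define
\[
Y=S_w-\mu_w,\qquad U=\max_{0\le s\le w}(S_s-a_s),\qquad Z=-\min_{0\le s\le w}(S_s-a_s).
\]
Since $a_0=0$ and $a_w=\mu_w$, we have $U\ge0$ and $Z\ge\max(0,-Y)$. The difference $Y-(S_s-a_s)$ has median zero and is independent of $\zeta_1,\dots,\zeta_s$. Stopping at the first crossing, as in L\'evy's inequality, gives
\begin{equation}\label{levy}
\P\{U>y\}\le2\P\{Y>y\},\qquad\P\{Z>y\}\le2\P\{-Y>y\}\qquad(y\ge0).
\end{equation}

Let $\F$ be generated by $\zeta_1,\dots,\zeta_{\tau/2}$. Let $M$ be the maximum of $S_t-\lambda$ over the blocks of scale $\tau$, where $t$ and $\lambda$ are the first row and the threshold of the block. Put $G(y)=\P\{y+M>0\mid\F\}$. Below, expectations of $G$ and $H$ are taken over independent shifts, with $\F$ fixed.

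Apply Lemma~\ref{lem:nested} to the index sets consisting of $\{\tau/2+1,\dots,t\}$ and the first $s$ of $w$ additional increments. The same additional increments are used for all blocks. This gives $\P(I_\tau\mid\F)\ge1-\E G(U)$. Lemma~\ref{lem:min}, applied conditionally on the first $\tau$ increments, gives $\P(O_\tau\mid\F)\le1-\E G(-R)$. Hence
\begin{equation}\label{shift}
\P(O_\tau\setminus I_\tau\mid\F)\le\E H(U)-\E H(-R),\qquad\text{where }H=G+e^{-\theta^2/2}.
\end{equation}

Given $\F$, the variable $M$ is the sum of $b/2$ independent copies of $Y$, coming from $(\tau/2,\tau]$, and an independent remainder. By Lemma~\ref{lem:smooth},
\[
\E|H(y+Y)-H(y)|\le\delta H(y),\qquad\delta=6\theta/\sqrt b.
\]
Since $H$ is monotone, \eqref{levy} implies $\E H(U)-H(0)\le2\delta H(0)$. It also implies $H(y)-\E H(y-Z^*)\le8\delta H(0)$ for $y\le0$. By \eqref{reservoir}, $R$ is at most a sum of $\nu+1$ independent copies of $Z^*$, and $\E(\nu+1)=2$. Telescoping gives $H(0)-\E H(-R)\le16\delta H(0)$. Moreover, $M>0$ implies that $I_\tau$ fails. Thus \eqref{shift} yields
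\begin{equation}\label{onescale}
\P(O_\tau\setminus I_\tau\mid\F)\le18\delta\big(\P(I_\tau^c\mid\F)+e^{-\theta^2/2}\big).
\end{equation}

We now sum over the scales. Let $D_\tau\in\F$ be the event that the inner constraints hold for all blocks contained in $[\tau/2]$. A path in $O(v)\setminus I(v)$ lies in $D_\tau\cap(O_\tau\setminus I_\tau)$ for the least $\tau$ at which $I_\tau$ fails. The events $D_\tau\setminus I_\tau$ and $D_{\tau'}\setminus I_{\tau'}$ are disjoint when $\tau'\ge4\tau$. With $\pi=\P(O(v)\setminus I(v))$, it follows that
\[
\sum_\tau\P(D_\tau\setminus I_\tau)\le2\P(I(v)^c)\le2(\rho+\pi).
\]
Integrating \eqref{onescale} over $D_\tau$ and using $Le^{-\theta^2/2}\le\rho$, we get $\pi\le18\delta(3\rho+2\pi)$. Since $36\delta\le1/2$, we conclude that $\pi\le108\delta\rho$.
\end{proof}

\subsection{Counting the patterns}\label{sec:count}

A \emph{bracket} $[D,D']$ is the family of sets lying between measurable sets $D\subseteq D'$. Its \emph{width} is the measure of $D'\setminus D$.

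\begin{Lemma}\label{lem:orthant}
Let $\mu$ be a finite measure, $f$ a measurable map into $\R^B$, and $\eta>0$. The sets $\{f\le y\}$ with $\mu\{f\nleq y\}\le8\eta$ are covered by $2^{9B}$ brackets of width at most $\eta$.
\end{Lemma}
\begin{proof}
Given $y$, let $D_0$ be the whole space. For $j=1,\dots,B$, put
\[
q_j=\big\lfloor(B/\eta)\,\mu(D_{j-1}\cap\{f_j>y_j\})\big\rfloor.
\]
Let $J_j$ be the interval of all thresholds that give the same value $q_j$ in place of $y_j$. Put $D_j=D_{j-1}\cap\{f_j\le s\ \forall s\in J_j\}$, and finally $D'=\bigcap_j\{f_j\le s\text{ for some }s\in J_j\}$.

The bracket $[D_B,D']$ contains $\{f\le y\}$ and is determined by $(q_1,\dots,q_B)$. Each point of $D'\setminus D_B$ lies, for some $j$, in
\[
D_{j-1}\cap\{s<f_j\le s'\text{ for some }s,s'\in J_j\}.
\]
This set has measure at most $\eta/B$, by continuity of $\mu$ from below. The sets $D_{j-1}\cap\{f_j>y_j\}$ are disjoint subsets of $\{f\nleq y\}$, so $\sum_jq_j\le8B$. There are $\binom{9B}{B}\le2^{9B}$ such sequences.
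\end{proof}

\begin{Proposition}\label{prop:brackets}
For $0<\rho\le1$ and every integer $l\ge0$, the sets $A(v)$ with risk at most $\rho$ are covered by $\exp(C4^lK(\rho))$ brackets of width at most $\eta_l=2^{-l}\rho$.
\end{Proposition}
\begin{proof}
We refine brackets in stages $l=0,1,\dots$, starting from $[\varnothing,\R^m]$. At stage $l$, use the least power of two $b$ with $648\theta/\sqrt b\le2^{-l-1}$, where $\theta$ is as in Proposition~\ref{prop:blocks}. Then $\P(O(v)\setminus I(v))\le\eta_l/2$, and there are $B_l\le C4^lK(\rho)$ blocks.

Let $[D,D']$ be a bracket from the previous stage that contains $A(v)$. Let $\mu$ be the restriction of the law of $S$ to $D'\setminus D$. We have $\mu(O(v)^c)\le\mu(I(v)^c)\le2\eta_l$. For $l=0$ this follows from $\P(I(v)^c)\le3\rho/2$, and for $l\ge1$ it follows from the width of $[D,D']$.

Apply Lemma~\ref{lem:orthant} with $\eta=\eta_l/4$, once to the vector of block maxima and once to the vector of block minima. We obtain sets $I^-\subseteq I(v)$ and $O^+\supseteq O(v)$, each from a list of $2^{9B_l}$ sets, with $\mu(O^+\setminus I^-)\le\eta_l$. The bracket
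\[
[D\cup(D'\cap I^-),\ D\cup(D'\cap O^+)]
\]
contains $A(v)$ and has width at most $\eta_l$. After stage $l$ there are at most $2^{18(B_0+\dots+B_l)}$ brackets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a bracket $[D,D']$ of width at most $\eta$. Let $n_1$ and $n_2$ count the scenarios in $D'\setminus D$ and outside $D'$. The sets in this bracket produce at most $2^{n_1}$ patterns, and none of them is in $\CP_k$ if $n_2>k$. The expected contribution of the bracket to $|\CP_k|$ is therefore at most
\begin{equation}\label{contribution}
\min\{\E2^{n_1},\ 2^k\,\E2^{n_1-n_2}\}\le\min\big\{e^{n\eta},\ 2^ke^{n\eta-n(1-\P(D'))/2}\big\}.
\end{equation}

First take the vectors $v$ with risk at most $\rho=\min(1,16\epsilon)$. By Proposition~\ref{prop:brackets} and the first term in \eqref{contribution}, they contribute at most $\exp(C4^lK+16k2^{-l})$. Choosing the largest $l$ with $8^l\le\max(1,k/K)$ gives the stated order.

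Every other $v$ has risk in $(\rho/2,\rho]$ for some $\rho=2^{-j}>16\epsilon$ with $j\ge0$. There are at most $\log_2(1/\epsilon)\le2K$ such values. For each of them, apply Proposition~\ref{prop:brackets} with $l=3$, which gives $e^{CK}$ brackets. A bracket containing such an $A(v)$ satisfies $1-\P(D')\ge3\rho/8$. By \eqref{contribution}, it contributes at most $2^ke^{-n\rho/16}\le1$. Summing the contributions completes the proof.
\end{proof}

\begin{Remark}
Suppose the rows consist of $q$ random walks of length $m$, with arbitrary dependence among the walks. This covers several products, and also two-sided storage constraints through the pair $(S,-S)$. Each pattern is a componentwise maximum of $q$ single-walk patterns. Jensen's inequality therefore gives $\E\ln|\CP_k|\le Cq(K+k^{2/3}K^{1/3})$.
\end{Remark}

\section{Optimality of the exponent}\label{sec:tight}

We now show that, in the worst case over the deterministic data, neither general disjunctions nor stronger cuts in $(v,z)$ improve the order of the exponent under rule (E). The proof finds a boundary that many scenarios touch, each in its own row. The Gaussian estimates are of the type used by Pickands \cite{Pickands}, and the last step is the midpoint argument of \cite{DT,DS}.

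\begin{Theorem}\label{thm:tight}
Let $\xi_t=S_t$ with standard Gaussian increments, $CK\le k<n$ and $m\ge k^2$. With probability at least $1-Ck^{-2/3}$, the following holds. There are $k'\le k$ and data $(\X,T,c)$ with $O(m)$ variables and constraints, depending on the sample, such that every certificate with bound $\OPT$ for \eqref{milp} with budget $k'$ has at least $\exp(\gamma k^{2/3}K^{1/3})$ members. The same lower bound holds for $|\CP_k|$.
\end{Theorem}
\begin{proof}
Embed $S$ in a Brownian motion $W$. The process $V(s)=e^{-s}W(e^{2s})$ is a stationary and reversible Ornstein--Uhlenbeck process, with scale function $\int_0^ye^{q^2/2}dq$. Row $t$ corresponds to the time $\frac12\ln t\in[0,L]$.

\emph{Choice of a level and a grid.} For $u\ge1$, the reflection principle gives
\[
\P\Big\{\max_{[0,u^{-2}]}V>u\Big\}\le2\P\{W(e^{2/u^2})>u\}\le Cu^{-1}e^{-u^2/2}.
\]
By stationarity, $\P\{\max_{[0,L]}V>u\}\le C_0Lue^{-u^2/2}$ for an absolute constant $C_0\ge1$. Choose $u\ge1$ so that
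\begin{equation}\label{level}
C_0Lue^{-u^2/2}=\epsilon/8.
\end{equation}
Then $\gamma K\le Lu^2\le CK$. Put $\sigma=(L/(ku))^{1/3}$. Since $k/K$ is large, we have $u\sigma\le1$ and $\sigma^{-2}\le k\le\sqrt m$. The times of consecutive rows $t\ge\sqrt m$ therefore differ by at most $\sigma^2$. Hence we can select
\[
B\ge\gamma L\sigma^{-2}\ge\gamma k^{2/3}K^{1/3}
\]
rows $t_1,\dots,t_B$ whose times $s_1,\dots,s_B$ are at least $\sigma^2$ apart.

\emph{Exceedances in a single row.} Let $E_j$ be the event that $V(s_j)>u$ and $V(s_l)\le u$ for all $l\ne j$. We claim that $\P(E_j)\ge\gamma/n$. First, $\P\{u<V(s_j)\le u+\sigma\}\ge\gamma\sigma e^{-u^2/2}$. Given any such value of $V(s_j)$, consider three successive events.
\begin{itemize}
\item[(i)] $V(s_j+\sigma^2)\le u-\sigma$. This has probability at least $\gamma$, since the conditional mean is at most $u+\sigma$ and the conditional variance is at least $\gamma\sigma^2$.
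\item[(ii)] From there, $V$ reaches $(-\infty,0]$ before $u$. This has probability at least
\[
\int_{u-\sigma}^ue^{q^2/2}dq\Big/\int_0^ue^{q^2/2}dq\ge\gamma u\sigma.
\]
\item[(iii)] Afterwards, $V$ does not exceed $u$ for a time $L$. By monotonicity in the starting point, the failure probability is at most twice its stationary value, hence at most $\epsilon/4$.
\end{itemize}
Thus $V(s_l)\le u$ at all later grid times with conditional probability at least $\gamma u\sigma$. By reversibility, the same holds for the earlier grid times. The past and the future are independent given $V(s_j)$. Using \eqref{level}, we get
\[
\P(E_j)\ge\gamma\sigma^3u^2e^{-u^2/2}=\gamma Lue^{-u^2/2}/k\ge\gamma/n.
\]

The $E_j$ are disjoint, so the events ``$E_j$ contains a scenario'' are negatively correlated. By Chebyshev's inequality, with probability at least $1-Ck^{-2/3}$ at least $\gamma B$ of them occur, and at most $k/2$ scenarios exceed the level $u$ anywhere on the grid. After relabeling, we have scenarios $i_j\in E_j$ for $j\in[2p]$, where $\gamma k^{2/3}K^{1/3}\le p\le k/2$.

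\emph{The instance.} Put $a_{t_j}=\xi^{i_j}_{t_j}$ for $j\in[2p]$, and $a_t=\max_i\xi^i_t$ in all other rows. Each $\xi^{i_j}$ satisfies $\xi^{i_j}\le a$, and $z(a)$ has $k_0\le k/2$ ones. Almost surely there are no ties. So for small $\delta>0$, scenario $i_j$ is the only one whose entry in row $t_j$ lies in $(a_{t_j}-2\delta,a_{t_j}]$. Minimize $\|x\|_1$ over $x\in[-1,1]^p$, with row activities
\[
v_{t_{2l-1}}=a_{t_{2l-1}}-\delta(1+x_l),\qquad v_{t_{2l}}=a_{t_{2l}}-\delta(1-x_l)\qquad(l\in[p]),
\]
and $v_t=a_t$ in the other rows. With $p$ auxiliary variables for the objective, one variable fixed to one, and the translation that makes the scenarios nonnegative, this has the form \eqref{milp}.

Take $k'=k_0+p$. The $k_0$ scenarios violated by $a$ are violated for every $x$. Of $i_{2l-1}$ and $i_{2l}$, exactly one is violated if $|x_l|=1$, and both are violated otherwise. No other scenario is violated. The feasible set is therefore $\{-1,1\}^p$, its points have distinct patterns, and $\OPT=p$. The midpoint of two distinct feasible points has cost at most $p-1$. Hence each member of a certificate with bound $\OPT$ contains at most one of the $2^p$ corresponding points of $\mathcal C$.
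\end{proof}

\section{Exponential trees for independent right-hand sides}\label{sec:indep}

For independent rows, no specially chosen instance is needed. Fix $\kappa\ge1$ and assume the following.
\begin{itemize}
\item[(I1)] The variables $\xi_1,\dots,\xi_m$ are independent and take values in $[0,1]$, with densities between $1/\kappa$ and $\kappa$ there.
\item[(I2)] On $[0,1]^m$, the function $\phi$ is finite and satisfies $|\phi(v)-\phi(v')|\le\kappa\|v-v'\|_1$. Also, $\phi(\one)-\phi(\boldsymbol 0)\ge m/\kappa$.
\end{itemize}
For example, let $\X$ be the nonnegative orthant, $T\ge0$ and $c>0$. Then (I2) holds if every column $j$ satisfies $\sum_tT_{tj}\le\kappa c_j$ and every row $t$ has an entry $T_{tj}\ge c_j/\kappa$. This includes the objective $\sum_tv_t$, and capacity planning with bounded lifespans and comparable unit costs.

Covering the entire support costs $\phi(\one)$, so $\phi(\one)-\OPT\ge0$ is the saving due to the chance constraint. The next theorem shows that a small tree cannot even bound this saving within a factor of two.

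\begin{Theorem}\label{thm:indep}
There is $\gamma_\kappa>0$, depending only on $\kappa$, with the following property. Assume {\rm(I1)}, {\rm(I2)}, $\epsilon\le1/5$ and $m\le k/10$, and put
\[
\Lambda=\frac{\gamma_\kappa\,\epsilon m}{\ln(n/m)}.
\]
With probability at least $1-3e^{-\gamma_\kappa m}$, every $r$-row certificate with $r\le\Lambda$ and fewer than $e^\Lambda/4$ members has a bound strictly below $\phi(\one)-2(\phi(\one)-\OPT)$. In particular, it does not prove optimality.
\end{Theorem}

The idea is that one member of a small certificate contains many patterns. Their average violates almost every scenario fractionally, and the relaxation can then lower almost all rows at once.

\subsection{Properties of the sample}

The theorem is vacuous if $\Lambda<1$, so assume $\Lambda\ge1$. Note that $n/m\ge50$. Put $\beta=1/(8\kappa^2)$. Let $h$ be the least multiple of four with $h\ge C_\kappa\ln(n/m)$, where $C_\kappa$ is so large that
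\begin{equation}\label{hchoice}
h>6144\kappa^4,\qquad\ln\frac{16ehn}{\beta m}\le\frac h{64}.
\end{equation}
Put $q=\lfloor\beta m/(2h)\rfloor$. If $\gamma_\kappa$ is small enough, then $q\ge\beta m/(4h)$ and $\epsilon q\ge1024\Lambda$. In particular, $h<m$. Define $u_t$ by $\P\{\xi_t>u_t\}=h/m$, and let $H_i=\{t:\xi^i_t>u_t\}$.

\begin{Lemma}\label{lem:sample}
With probability at least $1-3e^{-\gamma_\kappa m}$, the following statements hold.
\begin{itemize}
\item[\rm(a)] $\phi(\one)-\OPT\le6\kappa^2\epsilon$.
\item[\rm(b)] Every set $J$ of $q$ scenarios satisfies $\sum_{i\in J}|H_i|\le2hq$. Moreover, for at least $q/2$ indices $i\in J$, there are pairwise disjoint sets $H_i'\subseteq H_i$ of size $h/4$.
\item[\rm(c)] Every set of at most $\Lambda$ rows meets $H_i$ for at most $k/2$ indices $i$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) Suppose $v\in[0,1]^m$ has $\sum_t\P\{\xi_t>v_t\}>6\epsilon$. By raising $v$, we obtain a vector whose marginal tail probabilities are multiples of $\epsilon/m$ with sum $5\epsilon$. There are at most $\binom{6m}{m}\le e^{3m}$ such vectors. Each has risk at least $1-e^{-5\epsilon}\ge3\epsilon$, so it violates at most $k$ scenarios with probability at most $e^{-2k/3}$. Hence, except with probability $e^{3m-2k/3}\le e^{-k/3}$, every $v\in[0,1]^m$ with $z(v)\in\CP_k$ has $\|\one-v\|_1\le6\kappa\epsilon$. Now apply (I2) to $v=\min(Tx,\one)$ for an optimal $x$.

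(b) Fix $J$. The first inequality fails with probability at most $e^{-hq/3}$. Choose the sets $H'_i$ greedily. At least $m/2$ rows remain unused at every step, so each step fails with conditional probability at most $e^{-h/16}$. More than half of the steps fail with probability at most $2^qe^{-hq/32}$. There are at most $(4ehn/(\beta m))^q$ sets $J$. By \eqref{hchoice}, the total failure probability is at most $e^{-hq/64}\le e^{-\beta m/256}$.

(c) A fixed set of at most $\Lambda$ rows meets $H_i$ with probability at most $\epsilon qh/m\le\epsilon/16$. Thus the total failure probability is at most $2^m2^{-k/2}\le2^{-2k/5}$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Fix a sample as in Lemma~\ref{lem:sample} and an $r$-row certificate with $r\le\Lambda$ and $N<e^\Lambda/4$ members. Let $\omega_1,\dots,\omega_m$ be independent indicators with mean $\epsilon/(8h)$. From now on, probabilities refer to $\omega$.

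Let $v^\omega_t=u_t$ if $\omega_t=1$, and $v^\omega_t=1$ otherwise. Its pattern $z^\omega$ has $z^\omega_i=1$ exactly when $\omega_t=1$ for some $t\in H_i$. Averaging (b) over $J$ gives $\sum_i|H_i|\le2hn$, so $\E\sum_iz^\omega_i\le k/4$. By Markov's inequality, some member $\mathcal M_r\cap(\R^m\times\mathcal Z)$ of the certificate satisfies
\begin{equation}\label{heavy}
\P(\Omega)\ge\frac1{2N}>2e^{-\Lambda},\qquad\text{where }\Omega=\Big\{z^\omega\in\mathcal Z,\ \sum_iz^\omega_i\le k/2\Big\}.
\end{equation}
Put $\bar z=\E[z^\omega\mid\Omega]$. Then $\bar z\in\mathcal Z$ and $\sum_i\bar z_i\le k/2$.

\emph{Few entries of $\bar z$ are small.} Put $\alpha=\epsilon/256$, and suppose that $\bar z_i<\alpha$ for $q$ indices $i$. By (b), we obtain $q'\ge q/2$ disjoint sets $H'_i$ for these indices. Let $N'$ count those sets on which $\omega$ is not identically zero. Then $N'$ is a sum of $q'$ independent indicators, each with mean at least $1-e^{-\epsilon/32}\ge\epsilon/64$. On the other hand, $\E[N'\mid\Omega]<q'\alpha\le\E N'/4$. The Markov and Chernoff inequalities give
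\[
\tfrac12\P(\Omega)\le\P\{N'\le\tfrac12\E N'\}\le e^{-\epsilon q/1024}\le e^{-\Lambda},
\]
contradicting \eqref{heavy}. So fewer than $q$ indices have $\bar z_i<\alpha$. Call a row \emph{free} if it lies in none of their sets $H_i$. By (b), at most $2hq\le\beta m$ rows are not free.

\emph{A point of the relaxation.} Put $s=\alpha h/(\kappa m)$. Let $\bar v_t=1-s$ in the free rows, and $\bar v_t=1$ elsewhere. We claim that $(\bar v,\bar z)\in\mathcal M_r$.

Fix $\mathcal R$ with $|\mathcal R|\le r$. Let $D$ be the set of indices $i$ for which $H_i$ contains a free row of $\mathcal R$. Then $\bar z_i\ge\alpha$ on $D$, and $|D|\le k/2$ by (c). Let $z'$ and $z''$ agree with $\bar z$ outside $D$, and put
\[
z'_i=1,\qquad z''_i=\frac{\bar z_i-\alpha}{1-\alpha}\qquad(i\in D).
\]
Both vectors lie in the integral polytope $\{z\in[0,1]^n:\sum_iz_i\le k\}$, and $\bar z=\alpha z'+(1-\alpha)z''$. Moreover, $z'$ is a convex combination of vertices that equal one on $D$.

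Let $v'_t=u_t$ in the free rows, and $v'_t=1$ elsewhere. Then $(v',z')$ and $(\one,z'')$ belong to the set \eqref{hull} for $\mathcal R$. By (I1), $1-u_t\ge h/(\kappa m)$, so $\bar v\ge\alpha v'+(1-\alpha)\one$. The set \eqref{hull} is convex and closed under increasing $v$, which proves the claim.

\emph{Its cost.} The member of the certificate chosen in \eqref{heavy} contains $(v,\bar z)$ for all $v\ge\bar v$. Hence the bound of the certificate is at most $\phi(\bar v)$. By (I2) and convexity,
\[
\phi(\bar v)\le\phi((1-s)\one)+\kappa\beta ms\le\phi(\one)-\frac{sm}{2\kappa}=\phi(\one)-\frac{\epsilon h}{512\kappa^2}.
\]
By \eqref{hchoice}, this is strictly less than $\phi(\one)-12\kappa^2\epsilon$. Statement (a) completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

The effect of overlap removal depends on how the random rows are related. For cumulative i.i.d.\ demands and polynomially many periods, it makes every variable-branching tree subexponential in the number of scenarios. The exponent $k^{2/3}K^{1/3}$ is sharp in the setting of Theorem~\ref{thm:tight}. For independent rows under the assumptions of Theorem~\ref{thm:indep}, exponential trees remain necessary even when overlap removal is combined with general disjunctions on $z$ and multi-row mixing cuts.

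The results are asymptotic, and their constants are too large to predict node counts on the instances of \cite{Lv}. The lower bounds concern the certificates of Section~\ref{sec:cert}, so they do not cover cuts that use the structure of $\X$. It remains open whether the particular lot-sizing objective admits much smaller trees than the worst case of Theorem~\ref{thm:tight}.

\begin{thebibliography}{99}\small
\bibitem{AF} Abdi, A. and Fukasawa, R. (2016). On the mixing set with a knapsack constraint. \emph{Math. Program.}, 157:191--217.
\bibitem{BR} Beraldi, P. and Ruszczy\'nski, A. (2002). A branch and bound method for stochastic integer problems under probabilistic constraints. \emph{Optim. Methods Softw.}, 17:359--382.
\bibitem{DT} Dadush, D. and Tiwari, S. (2020). On the complexity of branching proofs. In \emph{Proc. 35th Computational Complexity Conference}.
\bibitem{DPR} Dentcheva, D., Pr\'ekopa, A., and Ruszczy\'nski, A. (2000). Concavity and efficient points of discrete distributions in probabilistic programming. \emph{Math. Program.}, 89:55--77.
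\bibitem{DDM1} Dey, S.~S., Dubey, Y., and Molinaro, M. (2020). Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.
\bibitem{DDM2} Dey, S.~S., Dubey, Y., and Molinaro, M. (2023). Lower bounds on the size of general branch-and-bound trees. \emph{Math. Program.}, 198:539--559.
\bibitem{DS} Dey, S.~S. and Shah, P. (2022). Lower bound on size of branch-and-bound trees for solving lot-sizing problem. \emph{Oper. Res. Lett.}, 50:430--433.
\bibitem{Frankl} Frankl, P. (1987). The shifting technique in extremal set theory. In \emph{Surveys in Combinatorics 1987}. Cambridge University Press.
\bibitem{GP} Gl\"aser, M. and Pfetsch, M.~E. (2024). Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. In \emph{Proc. SODA 2024}.
\bibitem{Kane} Kane, D.~M. (2014). The average sensitivity of an intersection of half spaces. In \emph{Proc. STOC 2014}.
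\bibitem{Kucukyavuz} K\"u\c{c}\"ukyavuz, S. (2012). On mixing sets arising in chance-constrained programming. \emph{Math. Program.}, 132:31--56.
\bibitem{KZ} Kuelbs, J. and Zinn, J. (2014). Half-region depth for stochastic processes. arXiv:1401.5817.
\bibitem{LAN} Luedtke, J., Ahmed, S., and Nemhauser, G.~L. (2010). An integer programming approach for linear programs with probabilistic constraints. \emph{Math. Program.}, 122:247--272.
\bibitem{Lv} Lv, W., Chen, W.-K., Dai, Y.-H., and Tong, X.-J. (2024). Exploiting overlap information in chance-constrained program with random right-hand side. arXiv:2406.10472.
\bibitem{Pickands} Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.}, 145:51--73.
\bibitem{Prekopa} Pr\'ekopa, A. (1990). Dual method for the solution of a one-stage stochastic programming problem with random RHS obeying a discrete probability distribution. \emph{Z. Oper. Res.}, 34:441--461.
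\bibitem{Rusz} Ruszczy\'nski, A. (2002). Probabilistic programming with discrete distributions and precedence constrained knapsack polyhedra. \emph{Math. Program.}, 93:195--215.
\bibitem{vdVW} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{VC} Vapnik, V.~N. and Chervonenkis, A.~Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16:264--280.
\bibitem{ZHZ} Zhao, M., Huang, K., and Zeng, B. (2017). A polyhedral study on chance constrained program with random right-hand side. \emph{Math. Program.}, 166:19--64.
\end{thebibliography}
\end{document}
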